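# On the number of convex pieces of the normal cone to a finite union of convex polyhedra

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 52B05, 90C31.

*Key words and phrases.* limiting normal cone, union of polyhedral cones, lower bound, upper bound theorem.

**Abstract**

The formula of Henrion and Outrata represents the limiting normal cone to a finite union of convex polyhedra as a union of convex sets. We determine how far any such representation can be shortened. Let the dimension $n\ge3$ be fixed and let the polyhedra be given by $m$ inequalities in total. We show that the worst-case number of convex sets needed is $m^{e(n)+o(1)}$ and find $e(n)$ exactly. For $n\le15$ it is the exponent $\lfloor (n-1)/2\rfloor$ of the Upper Bound Theorem. For every $n\ge16$ it is larger, and equals $n-2\lceil\sqrt{n-1}\,\rceil$, increased by one if $n-2$ or $n-3$ is a square. The upper and lower bounds agree up to a constant factor, except in the dimensions $s^2+1$ and $s^2+3$ with $s\ge4$, where a power of $\log m$ separates them.

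## 1 Introduction

Stationarity conditions and stability criteria for disjunctive constraints are commonly expressed through Mordukhovich's limiting normal cone, see [8], [9]. This cone is nonconvex in general. In computations it is therefore split into convex pieces, which are examined one at a time.

In [6], Henrion and Outrata gave such a splitting for a finite union of convex polyhedra, in terms of the defining inequalities. They observed that already their formula for two polyhedra contains redundant terms and quickly becomes expensive, and they shortened it in that case. Adam, Červinka and Pištěk [1] later gave formulae based on stratifications. One may ask how much of the length is due to these methods and how much to the normal cone itself.

Fix the dimension $n$, and let $m$ be the total number of inequalities. Counting the faces of a hyperplane arrangement shows that $O(m^{n-1})$ pieces suffice. For $N$ polyhedra, the theorem of Aronov et al. [3] on arrangements gives $O(N^{\lceil (n-1)/2\rceil}m^{\lfloor (n-1)/2\rfloor})$, which is again $O(m^{n-1})$ when $N$ is proportional to $m$. In the other direction, [6, Prop. 3.1] and cyclic polytopes give examples which need about $m^{\lfloor (n-1)/2\rfloor}$ pieces. We know of no better bounds in the literature. The hardness results in [12], [13] concern the different question of testing stationarity of piecewise affine functions.

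Our aim is to close this gap. We prove that, for $n\ge3$, the worst-case number of pieces has the exponent

$$
e(n)=\begin{cases}
\lfloor (n-1)/2\rfloor & \text{if } n\le15,\\
n-2\lceil\sqrt{n-1}\,\rceil+1 & \text{if } n\ge16 \text{ and } n-2 \text{ or } n-3 \text{ is a square},\\
n-2\lceil\sqrt{n-1}\,\rceil & \text{otherwise.}
\end{cases}\tag{1}
$$

Thus neither of the two known bounds is correct in high dimension. For instance, $e(100)=80$, whereas the known bounds give $49$ and $99$. The order is exactly $m^{e(n)}$, apart from a possible power of $\log m$ when $n=s^2+1$ or $n=s^2+3$ with $s\ge4$. The lower bound allows arbitrary convex pieces. The upper bound uses only Fréchet normal cones, that is, terms of the kind occurring in [6].

The square root arises as follows. The pieces come from faces of different cones which span the same subspace $A$, and they lie in $A^\perp$. If $\dim A=a+1$, the faces can cut $A$ into about $m^a$ regions. If $\dim A^\perp=b+1$, then $m$ generators can create about $m^{b^2/4}$ regions in $A^\perp$. We show that the regions on the two sides can be matched. Balancing $a\approx b^2/4$ under $a+b=n-2$ leads to (1).

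Section 2 fixes notation and attaches each piece to a subspace. Section 3 treats two special cases governed by the Upper Bound Theorem. Section 4 contains the main construction, and Section 5 proves two upper estimates. These are combined in Section 6. Section 7 gives an application to constraint mappings.

## 2 Preliminaries

Near a given point, a finite union of polyhedra is a translate of a finite union of polyhedral cones. As in [6], it is therefore enough to consider the origin and a set

$$
\Lambda=\bigcup_{i=1}^N\Lambda_i,\qquad \Lambda_i=\{x\in\mathbb R^n\mid\langle c^{(i)}_j,x\rangle\le0\quad(j=1,\dots,n_i)\},\tag{2}
$$

where $n_i\ge1$ and $\sum_i n_i\le m$. We call the vectors $c^{(i)}_j$ the *rows* of $\Lambda_i$. We write $K^*$ for the negative polar of a cone $K$, 'con' for the convex conic hull, and $\mathbb I(x):=\{i\mid x\in\Lambda_i\}$. The Fréchet and limiting normal cones satisfy (see [6, Sections 2 and 6])

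$$
\hat N_\Lambda(x)=\bigcap_{i\in\mathbb I(x)}\Lambda_i^*\cap x^\perp\quad(x\in\Lambda),\qquad N_\Lambda(0)=\bigcup_{x\in\Lambda}\hat N_\Lambda(x).\tag{3}
$$

Let $\kappa(\Lambda)$ be the least number of convex sets whose union is $N_\Lambda(0)$. Let $\kappa_n(m)$ be the maximum of $\kappa(\Lambda)$ over all sets (2), with $N$ unrestricted. Throughout, $n\ge3$, and $f\lesssim g$ means $f\le Cg$ with a constant $C$ depending only on $n$. We put

$$
u:=\lfloor (n-1)/2\rfloor,\qquad \psi(b):=\lfloor b/2\rfloor^2+(b\bmod2).
$$

For a linear subspace $A$, let $\mathbb I_A$ consist of those $i$ for which $\Lambda_i\cap A$ is a face of $\Lambda_i$ that spans $A$. For $i\in\mathbb I_A$, the cone

$$
C_i(A):=\Lambda_i^*\cap A^\perp=\operatorname{con}\{c_j^{(i)}\mid c_j^{(i)}\in A^\perp\}
$$

spans $A^\perp$. A pair $(A,I)$ with $\varnothing\ne I\subseteq\mathbb I_A$ is called *admissible* if

- there is a *witness* $x\in A$ with $\mathbb I(x)=I$ and $x\in\operatorname{ri}(\Lambda_i\cap A)$ for all $i\in I$;
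- the cone $K(A,I):=\bigcap_{i\in I}C_i(A)$ has nonempty interior in $A^\perp$.

In this case $K(A,I)=\hat N_\Lambda(x)$. The witnesses form an open subset of $A$, so they can be chosen nonzero if $A\ne\{0\}$.

**Lemma 2.1** *$N_\Lambda(0)$ is the union of the cones $K(A,I)$ over all admissible pairs.*

**Proof.** Let $v\in N_\Lambda(0)$. Among the points $x\in\Lambda$ with $v\in\hat N_\Lambda(x)$, choose one for which $I:=\mathbb I(x)$ has least cardinality. For $i\in I$, the set $G_i:=\Lambda_i\cap v^\perp$ is a face of $\Lambda_i$ containing $x$.

If $x'\in G_i$ is close to $x$, then $\mathbb I(x')\subseteq I$, and (3) gives $v\in\hat N_\Lambda(x')$. By minimality, $\mathbb I(x')=I$. Hence all the $G_i$, $i\in I$, coincide near $x$. They have a common span $A$, and a nearby point of their relative interior is a witness.

Finally, $\Lambda_i$ is generated by $G_i$ and finitely many vectors $g$ with $\langle v,g\rangle<0$. Therefore $v$ is interior to $C_i(A)$ in $A^\perp$ for every $i\in I$. ■

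The subspaces $\{0\}$ and $\mathbb R^n$ contribute at most one cone each, and we may disregard them in our counts.

We need three facts about polytopes of dimension at most $n$.

**(P1)** A polytope of dimension at most $d$ given by $p\ge 1$ inequalities has $\lesssim p^{\lfloor d/2\rfloor}$ chains of faces. For $p>d$, the cyclic $d$-polytope with $p$ vertices has $\gtrsim p^{\lfloor d/2\rfloor}$ facets. See [14]. The bound for chains follows from the Upper Bound Theorem by triangulating the boundary of the dual polytope without new vertices: each maximal chain of faces is determined by a chain of simplices of the same dimensions inside it.

**(P2)** Let $W$ be the linearly ordered vertex set of a polytope. Its *pulling triangulation* $T(W)$ consists of the empty set and the sets $\{\min(W\cap G_1),\dots,\min(W\cap G_s)\}$, where $G_1\subseteq\dots\subseteq G_s$ are nonempty faces. In positive dimension, the members obtained from proper faces triangulate the boundary, and they form the boundary complex of a simplicial polytope of the same dimension. See [5].

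**(P3)** (Stanley [11]) Let $\Sigma$ be the boundary complex of a simplicial $d$-polytope and $\mathbb R[\Sigma]$ its face ring. There are linear forms $\theta_0,\dots,\theta_d$ such that $B:=\mathbb R[\Sigma]/(\theta_1,\dots,\theta_d)$ vanishes in degrees above $d$, and multiplication by $\theta_0^{d-2i}$ maps $B_i$ onto $B_{d-i}$ for $i<d/2$.

We use (P3) only through the following consequence, whose idea goes back to Kalai [7]. The empty set counts as a face.

**Lemma 2.2** *Let $\Delta$ be a subcomplex of the boundary complex $\Sigma$ of a simplicial $d$-polytope. Then $|\Delta|\lesssim|\{\sigma\in\Delta\mid |\sigma|\le d/2\}|$.*

**Proof.** By (P3), $\mathbb R[\Sigma]/(\theta_0,\dots,\theta_d)$ vanishes in degrees above $d/2$. So the quotient $\mathbb R[\Delta]$ of $\mathbb R[\Sigma]$ is generated, as a module over the polynomials in $\theta_0,\dots,\theta_d$, by its nonzero monomials of degree at most $d/2$. Each of these is supported on a face with at most $d/2$ vertices, and each face supports boundedly many. Hence the part of $\mathbb R[\Delta]$ of degree at most $d$ has dimension $\lesssim|\{\sigma\in\Delta\mid|\sigma|\le d/2\}|$. This part contains one squarefree monomial for each face, and these are linearly independent. ■

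## 3 Special Cases

### 3.1 Almost Disjoint Cones

**Proposition 3.1** *For $m\ge2n$ one has $\kappa_n(m)\gtrsim m^u$, already for $N=2$.*

**Proof.** Let $\Lambda_1^*$ be the cone over a cyclic $(n-1)$-polytope with $\lfloor m/2\rfloor$ vertices, and put $\Lambda_2:=-\Lambda_1$. Then $\Lambda_1\cap\Lambda_2=\Lambda_1^*\cap\Lambda_2^*=\{0\}$. By [6, Prop. 3.1],

$$
N_\Lambda(0)=\operatorname{bd}\Lambda_1^*\cup\operatorname{bd}\Lambda_2^*.
$$

Every convex subset of this set has dimension at most $n-1$. In a finite convex cover, each facet of $\Lambda_1^*$ therefore needs a piece which spans the hyperplane of that facet. Now apply (P1). ■

### 3.2 General Position

**Proposition 3.2** *If any $n$ or fewer rows in (2) are linearly independent, then $\kappa(\Lambda)\lesssim m^u$.*

**Proof.** Let $A$ have codimension $k$ with $0<k<n$. If $\mathbb I_A$ had two elements, then $A^\perp$ would contain $k+1\le n$ rows, contrary to the assumption. By Lemma 2.1, the number of pieces is thus at most two more than the total number of faces of the $\Lambda_i$. Modulo its lineality space, $\Lambda_i$ is trivial or a cone over a polytope of dimension at most $n-1$. So (P1) bounds this total by a constant times $\sum_i n_i^u\le m^u$. ■

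Consequently, an example which exceeds the order $m^u$ must have dependent rows.

## 4 A Lower Bound

### 4.1 Polygons with Few Inequalities

Put $\gamma:=1/10$. For a vector $\sigma$ of signs $\pm1$ with at least $q$ entries, and for $c=\pm1$, define

$$
z_q(\sigma):=\sum_{j=1}^q\sigma_1\cdots\sigma_j\,\gamma^j,\qquad S_{q,c}:=\{z_q(\sigma)\mid\sigma_q=c\}.
$$

Sums of the form $\sum_{j=p+1}^q\pm\gamma^j$ have absolute value less than $\gamma^p/9$. They are ordered lexicographically by their signs, and two different ones are at least $2\gamma^q$ apart. For a finite set $X\subset\mathbb R$, let

$$
\Pi(X):=\operatorname{conv}\{(s,s^2)\mid s\in X\}+\mathbb R_+(0,1).
$$

The next lemma uses the deformed products of Amenta and Ziegler [2]. It adapts to the sets $S_{q,c}$ the construction of Bach, Disser, Huiberts and Mosis [4] for equally spaced points on a parabola.

**Lemma 4.1** *For $t,q\ge1$, the set $\Pi(S_{q,c})$ is the projection onto the first two coordinates of a polyhedron in $\mathbb R^{2t}$ given by at most $t(2^{\lceil q/t\rceil}+2)$ inequalities.*

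**Proof.** We first describe one step. Let $X'$ be finite, and let $\tau_1<\dots<\tau_L$, $L\ge2$, have gaps larger than $2\max_{s\in X'}|s|$. Put

$$
X:=\{\tau_i+(-1)^is\mid 1\le i\le L,\ s\in X'\}.\tag{4}
$$

For $(x',y')\in\Pi(X')$, the numbers $x_i:=\tau_i+(-1)^ix'$ are increasing. Consider the $L+1$ inequalities

$$
\begin{aligned}
&x_1\le x\le x_L,\\
&y\ge(\tau_i+\tau_{i+1})x-\tau_i\tau_{i+1}-(-1)^i(\tau_{i+1}-\tau_i)x'+y'\qquad(1\le i<L),
\end{aligned}
$$

which are affine in $(x,y,x',y')$. The last right-hand side equals $(x_i+x_{i+1})x-x_ix_{i+1}+y'-x'^2$. So, for fixed $(x',y')$, the solution set is $\Pi(\{x_1,\dots,x_L\})+(0,y'-x'^2)$. Its vertices are

$$
V_i(x',y')=\big(\tau_i+(-1)^ix',\ \tau_i^2+2(-1)^i\tau_ix'+y'\big).
$$

The affine map $V_i$ preserves the direction $(0,1)$ and sends $(s,s^2)$ to the point of the parabola above $\tau_i+(-1)^is$. Hence the union of the solution sets lies in $\Pi(X)$ and contains its vertices and vertical rays. Being a projection of a polyhedron, this union is convex, so it equals $\Pi(X)$.

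Now put, for $0\le p<q$,

$$
X_p:=\Big\{\sum_{j=p+1}^q\sigma_{p+1}\cdots\sigma_j\gamma^j\ \Big|\ \sigma_q=c\Big\}.
$$

Then $X_0=S_{q,c}$. For $p<p'<q$, the set $X_p$ arises from $X_{p'}$ by (4), where the $\tau_i$ are the $2^{p'-p}$ sums $\sum_{j=p+1}^{p'}\pm\gamma^j$. Indeed, the last sign in $\tau_i$ is $(-1)^i$, and the gap condition holds.

Split $\{1,\dots,q\}$ into at most $t$ intervals of length at most $\lceil q/t\rceil$. For the last interval $\{p+1,\dots,q\}$, describe $\Pi(X_p)$ directly by at most $|X_p|+2$ inequalities. For each other interval, apply the step above, which adds two variables. Unused variables are left free. ■

Let $b\ge2$ and $t:=\lfloor b/2\rfloor$. We write the points of $\mathbb R^{b+1}$ as

$$
v=(\xi_1,\eta_1,\dots,\xi_t,\eta_t,\zeta,\omega),
$$

where $\zeta$ is present only if $b$ is odd. For $1\le h\le t$, define

$$
g_{h,q,c}(v):=3\gamma^{2q}-\min_{s\in S_{q,c}}(\eta_h-2s\xi_h+s^2).
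$$

The following lemma lets all $t$ coordinate planes use Lemma 4.1 without any increase of dimension.

**Lemma 4.2** *Let $Y$ be a finite set of points with $\omega=1$. For all $h,q,c$ there is a cone $D_{h,q,c}\subseteq\mathbb R^{b+1}$, given by $\lesssim2^{q/t}$ inequalities, such that for $v\in Y$*

$$
g_{h,q,c}(v)<0\ \Rightarrow\ v\in\operatorname{int}D_{h,q,c}^*,\qquad g_{h,q,c}(v)>0\ \Rightarrow\ v\notin D_{h,q,c}^*.
$$

**Proof.** Take the polyhedron of Lemma 4.1, with one more free variable if $b$ is odd. Intersect it with a box which contains a preimage of each $(s,s^2)$, $s\in S_{q,c}$. This gives a polytope $E\subset\mathbb R^b$, with coordinates $(x,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{b-2}$, such that

$$
\max_E\,(2\xi x-y)=\max_{s\in S_{q,c}}(2\xi s-s^2)\qquad(\xi\in\mathbb R).
$$

For $\delta>0$, let $\Psi_\delta(x,y,w)\in\mathbb R^{b+1}$ have the entries $2x$, $-1$ and $3\gamma^{2q}-y$ in the positions of $\xi_h$, $\eta_h$ and $\omega$, and the entries $\delta w$ in the other positions. This is an affine bijection onto a hyperplane not containing $0$. So $D_{h,q,c}:=\mathbb R_+\Psi_\delta(E)$ needs at most one inequality more than $E$. For $v\in Y$,

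$$
\max_E\langle v,\Psi_\delta(\cdot)\rangle\to g_{h,q,c}(v)\qquad(\delta\downarrow0).
$$

If this maximum is negative, then $v$ is interior to the polar cone. If it is positive, then $v$ is outside the polar cone. It suffices to take $\delta$ small. ■

### 4.2 The Union of Cones

Let $b\ge2$, $2\le a\le\psi(b)$, $n=a+b+2$ and $r\ge1$. Put $a':=a-(b\bmod2)$, so that $a'\le t^2$. In $\mathbb R^{a+1}$, consider the cones

$$
\begin{aligned}
F&:=\{x\mid0\le x_l\le x_0\quad(l=1,\dots,a)\},\\
F_{l,j,\nu}&:=\{x\in F\mid \nu2^{-j}x_0\le x_l\le(\nu+1)2^{-j}x_0\}\qquad(0\le\nu<2^j).
\end{aligned}
$$

List the pairs $(l,j)$ with $1\le l\le a'$ and $1\le j\le r$ in order of *decreasing* $j$. Deal them cyclically to the planes $h=1,\dots,t$. If $(l,j)$ is the $q$-th pair dealt to plane $h$, we associate it with $(h,q)$. Then

$$
q\le\lceil a'(r-j+1)/t\rceil\le a'(r-j)/t+t+1.\tag{5}
$$

Let $q_h$ be the number of pairs dealt to plane $h$. A *test point* is a vector $v$ with

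$$
\omega=1,\qquad \xi_h=z_{q_h}(\sigma^h),\qquad\eta_h=\xi_h^2\qquad(h=1,\dots,t),
$$

where $\sigma^h\in\{\pm1\}^{q_h}$, and with $\zeta\in\{0,\dots,2^r-1\}$ if $b$ is odd. There are $2^{ar}$ test points. We apply Lemma 4.2 with $Y$ consisting of the test points and the midpoints of all pairs of them.

The set $\Lambda\subset\mathbb R^{a+1}\times\mathbb R^{b+1}$ is the union of the following groups of cones. For each pair $(l,j)$, with associated pair $(h,q)$, we take the group

$$
F_{l,j,\nu}\times D_{h,q,(-1)^\nu}\qquad(0\le\nu<2^j).\tag{6}
$$

If $b$ is odd, we add one further group

$$
F_{a,r,\nu}\times D_\nu\quad(0\le\nu<2^r),\qquad D_\nu:=\{v\mid|\zeta-\nu\omega|\le\omega/3\}^*.\tag{7}
$$

Each $D_\nu$ is two-dimensional and needs $\lesssim1$ inequalities.

**Theorem 4.3** *The set $\Lambda$ just constructed satisfies $\kappa(\Lambda)\ge2^{ar}$. It is given by $\lesssim2^r$ inequalities if $a<\psi(b)$, and by $\lesssim r2^r$ inequalities if $a=\psi(b)$.*

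**Proof.** By (5), the number of inequalities is

$$
\lesssim2^r+\sum_{j=1}^r2^j\,2^{(r-j)a'/t^2}.
$$

Since $a<\psi(b)$ is equivalent to $a'<t^2$, this gives the asserted sizes.

Next we examine the section $M':=\{v\mid(0,v)\in N_\Lambda(0)\}$. Define the closed set

$$
M:=\bigcap_{(h,q)}\big(D_{h,q,1}^*\cup D_{h,q,-1}^*\big)\ \cap\ \bigcup_\nu D_\nu^*,
$$

omitting the last union if $b$ is even. By (3), $(0,v)\in\hat N_\Lambda(x,y)$ holds if and only if $v\in D^*\cap y^\perp$ for the second factor $D$ of every cone containing $(x,y)$.

If $y=0$, then at least one cone of each group contains $(x,0)$, so $v\in M$. Conversely, let $x_0=1$ and let each $x_l$ be the midpoint of a dyadic interval of length $2^{-r}$. Then exactly one cone of each group contains $(x,0)$. The parities of $\nu$ in (6) are the binary digits of the $x_l$. These digits, and the index $\nu$ in (7), can be prescribed independently. Thus the points with $y=0$ contribute exactly $M$.

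If $y\ne0$, then $v$ lies on the boundary of one of the cones $D^*$. Consequently,

$$
M\subseteq M'\subseteq M\cup\Omega\tag{8}
$$

for a closed nowhere dense set $\Omega$.

*Every test point $v$ is interior to $M$.* Fix $(h,q)$, and let $\sigma:=\sigma^h$ and $c:=-\sigma_q$. Every $s\in S_{q,c}$ satisfies $|s-z_q(\sigma)|\ge2\gamma^q$, while $|\xi_h-z_q(\sigma)|\le\gamma^q/9$. Hence

$$
\eta_h-2s\xi_h+s^2=(\xi_h-s)^2\ge(17/9)^2\gamma^{2q}>3\gamma^{2q}.
$$

Lemma 4.2 gives $v\in\operatorname{int}D^*_{h,q,c}$. If $b$ is odd, then also $v\in\operatorname{int}D_\zeta^*$.

*The segment between two different test points $v,v'$ is not contained in $M$.* If $\zeta\ne\zeta'$, the segment contains a point whose $\zeta$-coordinate is an integer plus $1/2$. This point lies in no $D_\nu^*$.

Otherwise the sign vectors $\sigma,\sigma'$ of $v,v'$ differ in some plane $h$. Let $q$ be the first position where they differ. The numbers $z_q(\sigma)$ and $z_q(\sigma')$ are $2\gamma^q$ apart. One lies in $S_{q,1}$ and the other in $S_{q,-1}$. If $s$ is either of them, then the value of $\eta_h-2s\xi_h+s^2$ at the midpoint of $v,v'$ is

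$$
\tfrac12\big[(\xi_h-s)^2+(\xi_h'-s)^2\big]\le\tfrac12\big[(1/9)^2+(19/9)^2\big]\gamma^{2q}<3\gamma^{2q}.
$$

By Lemma 4.2, the midpoint belongs to neither $D_{h,q,1}^*$ nor $D_{h,q,-1}^*$.

Finally, $M'$ is a union of $\kappa(\Lambda)$ convex sets. By (8), the closures of those with nonempty interior lie in $M$. The others are nowhere dense, so these closures cover $\operatorname{int}M$. Each closure is convex and hence contains at most one test point. Therefore $\kappa(\Lambda)\ge2^{ar}$. ■

## 5 Two Upper Estimates

### 5.1 Patterns of Polytopes

Let $Q_1,\dots,Q_N$ be full-dimensional polytopes in an affine space of dimension $d\ge1$. Each is given by its own list of nonconstant inequalities and is called the *owner* of these. A *pattern* is a nonempty set $I$ such that some point is interior to $Q_i$ for $i\in I$ and outside $Q_i$ for $i\notin I$.

Number all inequalities $\langle c_s,x\rangle\le\beta_s$ by distinct positive integers $s$. Replacing $\beta_s$ by $\beta_s-\varepsilon^s$ gives polytopes $Q_i^\varepsilon$. For small $\varepsilon>0$, every pattern remains a pattern. Moreover, perturbed hyperplanes with a common point have linearly independent normals, since a dependence would force a nonzero polynomial in $\varepsilon$ to vanish.

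A *corner* is a set of $d$ inequalities whose perturbed hyperplanes meet in a point that lies in $Q_i^\varepsilon$ for each of their owners. We take $\varepsilon$ so small that the corners of all subsystems stay the same when $\varepsilon$ decreases. Counting through such points follows [3] and [10].

**Lemma 5.1** *(i) The number of patterns is at most $2^d$ times the number of corners.*

*(ii) For a single polytope $Q$, the number of corners is at most the number of chains of faces whose largest member is $Q$.*

**Proof.** (i) The points realizing a given pattern for the $Q_i^\varepsilon$ form a nonempty bounded open set $U$. Let $w$ be an extreme point of $\operatorname{conv}\operatorname{cl}U$, so that $w\in\operatorname{cl}U$. Consider the perturbed inequalities which are active at $w$ and whose perturbed owner contains $w$. Near $w$, membership in $U$ depends only on their signs. If there were fewer than $d$ of them, then $U$ would be locally invariant along a line, and $w$ would not be extreme. So they form a corner. This corner and $d$ signs determine the pattern.

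(ii) The point of a corner $s_1<\dots<s_d$ has the form

$$
w_0+\sum_{l=1}^d\varepsilon^{s_l}y_l,
$$

with $w_0,y_l$ independent of $\varepsilon$. Here $\langle c_{s_l},w_0\rangle=\beta_{s_l}$, and $\langle c_{s_l},y_{l'}\rangle$ is $-1$ for $l=l'$ and $0$ otherwise. At this point, the slack of each original inequality $s$ is at least $\varepsilon^s$. Its first nonzero coefficient is therefore positive. Hence the truncations $w_l:=w_0+\sum_{l'\le l}\varepsilon^{s_{l'}}y_{l'}$ belong to $Q$ for small $\varepsilon$.

Let $J_l$ be the set of original inequalities active at $w_l$. For small $\varepsilon$, it consists of those whose first $l+1$ slack coefficients vanish. The sets $J_0\supsetneq\dots\supsetneq J_d=\varnothing$ define a chain of faces ending in $Q$. We have $s_l\in J_{l-1}$. Each $s\in J_{l-1}$ has slack $O(\varepsilon^{s_l})$, which forces $s\ge s_l$. Thus $s_l=\min J_{l-1}$, and the chain determines the corner. ■

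The bound of [3] depends on the total number of facets. We need one that takes account of their distribution among the polytopes.

**Lemma 5.2** *If $Q_i$ is given by at most $h_i$ inequalities, then the number of patterns is*

$$
\lesssim N^{d\bmod2}\Big(\sum_{i,j=1}^N\min\{h_i,h_j\}\Big)^{\lfloor d/2\rfloor}.
$$

**Proof.** Put $t:=\lfloor d/2\rfloor$. Fix a sequence of owners $i_1,\dots,i_d$, with repetitions allowed, such that $h_{i_1}\ge\dots\ge h_{i_d}$. We show that the number of corners with these owners is

$$
\lesssim h_{i_2}h_{i_4}\cdots h_{i_{2t}}.\tag{9}
$$

Since $h_{i_{2l}}=\min\{h_{i_{2l-1}},h_{i_{2l}}\}$, summation and Lemma 5.1(i) then give the assertion.

These corners, if there are any, are vertices of the simple $d$-polytope $Q:=\bigcap_lQ_{i_l}^\varepsilon$. For each of them, list its facets as $f_1,\dots,f_d$, with $f_l$ owned by $Q_{i_l}$. Colour the facets of $Q$ independently and uniformly with $1,\dots,d$. With probability $d^{-d}$, each $f_l$ gets colour $l$. Fix a colouring for which this happens for at least this fraction of the corners. Retain colour $l$ only on facets owned by $Q_{i_l}$. Then at most $h_{i_l}$ facets have colour $l$, and it suffices to count the vertices having all $d$ colours.

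Call a set of coloured facets *sparse* if its colours are distinct and, for every $l\ge0$, at most $l$ of them are $\le2l+1$. For $0\le j\le t$, let $\Phi_j$ consist of the sets $\sigma\cup\rho$ of facets with nonempty intersection such that

- $\sigma$ is sparse and has colours $\le2j+1$;
- $\rho$ has exactly one facet of each colour $2j+2,\dots,d$.

The members of $\Phi_0$ define edges, so the number of vertices in question is at most $2|\Phi_0|$.

Let $1\le j\le t$. Write each member of $\Phi_{j-1}$ as $\sigma'\cup\rho$, where $\rho$ is its part with colours $\ge2j+2$. For fixed $\rho$, the face of $Q$ defined by $\rho$ is a simple polytope of dimension $2j$ or $2j+1$. The sets $\sigma'$ and their subsets form a subcomplex $\Delta$ of the boundary of its dual. Every member of $\Delta$ with at most $j$ elements is sparse: the condition is inherited for $l<j$ and is trivial for $l\ge j$. Lemma 2.2 and summation over $\rho$ yield $|\Phi_{j-1}|\lesssim|\Phi_j|$.

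All members of $\Phi_t$ are sparse. The $l$-th smallest colour in a sparse set is at least $2l$. Hence $|\Phi_t|\lesssim h_{i_2}\cdots h_{i_{2t}}$, which proves (9). ■

We pass from cones to polytopes by *slicing*. Given finitely many nonzero points in a space of dimension $d+1$, choose a linear form $\ell$ vanishing at none of them. Scale the points into the hyperplanes $\ell=\pm1$, and treat these two hyperplanes separately. In each, intersect all cones with a $d$-simplex containing the points in its relative interior. This adds $d+1$ inequalities to each cone.

### 5.2 Counting in the Subspace

**Proposition 5.3** *For $0\le a\le n-2$, the number of admissible pairs $(A,I)$ with $\dim A=a+1$ is $\lesssim m^{\max\{a,u\}}$.*

**Proof.** Choose one nonzero witness for each pair and slice in $\mathbb R^n$. In a slicing hyperplane $Z$ we obtain polytopes $P_i$, given by $p_i:=n_i+n$ inequalities, with $\sum_ip_i\lesssim m$. If $a=0$, the witnesses are distinct vertices of the $P_i$, and (P1) gives the result. So let $a\ge1$.

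For a fixed $A$, consider the indices $i$ occurring in a pair $(A,I)$ with witness in $Z$. For each of them, $P_i\cap A$ is an $a$-dimensional face of $P_i$. We describe it by the inequalities of $P_i$ which are nonconstant on $A\cap Z$. The sets $I$ are patterns of these faces. By Lemma 5.1(i), it suffices to count pairs consisting of a subspace $A$ and a corner in $A\cap Z$.

Fix the owners $i_1,\dots,i_a$ of the corner, and put $p:=\min_lp_{i_l}$. Independently of $A$, split the list of each $P_{i_l}$ into $\lceil p_{i_l}/p\rceil$ blocks of at most $p$ inequalities. There are $\lesssim p^{-a}\prod_lp_{i_l}$ choices of the blocks containing the $a$ inequalities of the corner.

Fix such a choice, and let $P'\subset Z$ be defined by the chosen blocks. One of them is the whole list of some $P_{i_l}$. Hence $P'\subseteq P_{i_l}$, and $P'\cap A$ is a face of $P'$. The point of the corner strictly satisfies all original inequalities of $P'$ that are nonconstant on $A\cap Z$. So this face has dimension $a$ and determines $A$.

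Our corner is also a corner of the single polytope $P'\cap A$. By Lemma 5.1(ii), the number of pairs, summed over all $A$, is at most the number of chains of faces of $P'$. Since $P'$ is given by at most $ap$ inequalities, this number is $\lesssim p^u$ by (P1). The total is therefore

$$
\lesssim\sum_{i_1,\dots,i_a}\big(\min_lp_{i_l}\big)^{u-a}\prod_{l=1}^ap_{i_l}\lesssim m^{\max\{u-a,0\}}\,m^a.\qquad■
$$

### 5.3 Counting in the Orthogonal Complement

We first show that a cone has few facets if most of its generators lie in small subspaces.

**Lemma 5.4** *Let a finite family $V$ of vectors span a space of dimension at most $2t+2$. Suppose that, for $j=1,\dots,t$, all but at most $\rho_j\ge1$ of its members lie in a subspace of dimension $2j$. Then $\operatorname{con}V$ has $\lesssim\rho_1\cdots\rho_t$ facets.*

**Proof.** Factor out the lineality space. We may assume that the remaining cone has dimension at least two. It is then a cone over a polytope of dimension at most $2t+1$. All but at most $\rho_j$ points of its vertex set $W$ lie in an affine subspace $L_j$ of dimension at most $2j-1$.

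Order $W$, and give its subsets the induced order. If $\sigma\in T(W')$ and $\sigma\subseteq W''\subseteq W'$, then $\sigma\in T(W'')$. To see this, intersect the faces in (P2) with $\operatorname{conv}W''$; their least vertices do not change.

Let $\varphi_j$ be the maximum, over $W'\subseteq W$, of the number of members of $T(W')$ with at most $j$ elements. Then $\varphi_0=1$. The complex $T(W')$ has at most twice as many members as its boundary part. So (P2) and Lemma 2.2 give

$$
|T(W')|\lesssim\varphi_j\qquad\text{if }\dim\operatorname{conv}W'\le2j+1.\tag{10}
$$

This is also trivially true if $|W'|\le1$.

Consider a member of $T(W')$ with at most $j$ elements, where $j\ge1$. If it contains a point outside $L_j$, remove that point; this shows that there are at most $\rho_j\varphi_{j-1}$ such members. Otherwise it belongs to $T(W'\cap L_j)$, which has $\lesssim\varphi_{j-1}$ members by (10). Thus $\varphi_j\lesssim\rho_j\varphi_{j-1}$. The number of facets is at most $|T(W)|\lesssim\varphi_t$. ■

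**Proposition 5.5** *Let $0\le b\le n-2$ and $k:=b+1$. The union of the cones $K(A,I)$ over the admissible pairs with $\dim A^\perp=k$ is already the union of $\lesssim m^{\max\{k,\psi(b)\}}$ of them.*

**Proof.** Put $t:=\lfloor b/2\rfloor$, and fix $A$ with $\mathbb I_A\neq\varnothing$. Let $V_A$ be the indexed family of rows lying in $A^\perp$ and belonging to cones $\Lambda_i$ with $i\in\mathbb I_A$. For $l=1,\dots,k$, choose a subspace $E_l\subset A^\perp$ of dimension $l-1$ which minimizes the number $R_l$ of members of $V_A$ outside it. Write

$$
R_l=\sum_{i\in\mathbb I_A}r_{i,l},
$$

where $r_{i,l}$ counts the rows of $\Lambda_i$ among these members. Since $C_i(A)$ spans $A^\perp$, we have $r_{i,l}\ge1$. Thus

$$
m\ge R_1\ge\dots\ge R_k\ge|\mathbb I_A|.
$$

Choosing vectors successively, we find at least $R_1\cdots R_k$ ordered bases of $A^\perp$ in $V_A$. Each basis determines $A$, so

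$$
\sum_AR_1\cdots R_k\le m^k.\tag{11}
$$

Let $M_A$ be the union of the $K(A,I)$ over all admissible $I$. Consider the nonzero points $v\in M_A$ which lie on the boundary, relative to $A^\perp$, of no $C_i(A)$. They are dense in $M_A$, since every $K(A,I)$ is convex with nonempty interior in $A^\perp$. Divide them into classes according to the set $\{i\in\mathbb I_A\mid v\in C_i(A)\}$. A cone $K(A,I)$ which contains one point of a class contains the whole class. As these cones are closed, one cone per class suffices to cover $M_A$.

It remains to bound the number $\chi_A$ of classes. For $b=0$ it is at most two. For $b\ge1$, choose one point in each class, slice in $A^\perp$, and discard the cones containing no chosen point of the slice. The classes become patterns in dimension $b$. By Lemma 5.4, we may apply Lemma 5.2 with

$$
h_i\lesssim r_{i,3}\,r_{i,5}\cdots r_{i,2t+1}.
$$

Put $H:=R_3R_5\cdots R_{2t+1}$, with $H=1$ if $t=0$. For $t\ge2$, the Cauchy–Schwarz inequality gives

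$$
\sum_{i,j}\min\{h_i,h_j\}\le\Big(\sum_i\sqrt{h_i}\Big)^2\lesssim R_7\cdots R_{2t+1}\Big(\sum_i\sqrt{r_{i,3}r_{i,5}}\Big)^2\le H,
$$

where the product $R_7\cdots R_{2t+1}$ runs over odd indices. For $t=1$, the left-hand side is $\lesssim|\mathbb I_A|R_3\le H^2$. In all cases, therefore,

$$
\chi_A\lesssim R_k^{\,b\bmod2}\,H^{\max\{t,2\}}.
$$

By monotonicity of the $R_l$, we have $R_k^{\,b\bmod2}H^2\le R_2R_3\cdots R_k$. For $t\le2$, (11) now gives $\sum_A\chi_A\lesssim m^k$. For $t\ge3$ we also use

$$
H^{t-2}\le R_1^{t(t-2)}\le R_1\,m^{t^2-2t-1}.
$$

Then (11) gives $\sum_A\chi_A\lesssim m^{k+t^2-2t-1}=m^{\psi(b)}$. ■

## 6 The Exponent in Every Dimension

We can now compare the construction with the two estimates.

**Theorem 6.1** *Let $n\ge3$ be fixed, let $e(n)$ be given by (1), and let $m$ be sufficiently large.*

*(i) For every set (2), the cone $N_\Lambda(0)$ is a union of $\lesssim m^{e(n)}$ Fréchet normal cones to $\Lambda$. In particular, $\kappa_n(m)\lesssim m^{e(n)}$.*

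*(ii) If $n$ is not of the form $s^2+1$ or $s^2+3$ with an integer $s\ge4$, then $\kappa_n(m)\gtrsim m^{e(n)}$. In the remaining dimensions, $\kappa_n(m)\gtrsim(m/\log m)^{e(n)}$.*

*Moreover, $e(n)>\lfloor(n-1)/2\rfloor$ if and only if $n\ge16$.*

**Proof.** By Lemma 2.1, it suffices for (i) to treat the subspaces with $\dim A=a+1$ and $\dim A^\perp=b+1$, where $a,b\ge0$ and $a+b=n-2$.

First let $n\le15$, so that $e(n)=u$. Proposition 3.1 gives (ii). If $a\le u$, apply Proposition 5.3. If $a>u$, then $b\le n-3-u\le\min\{5,u-1\}$. Since $\psi(b)\le b$ for $b\le5$, Proposition 5.5 gives $\lesssim m^{b+1}\le m^u$ cones. This proves (i).

Now let $n\ge16$ and $t:=\lceil\sqrt{n-1}\,\rceil-1$. Then $t\ge3$ and $t^2\le n-2\le t^2+2t$. Put

$$
b_0:=\begin{cases}2t-1&\text{if }n-2\in\{t^2,t^2+1\},\\2t&\text{otherwise,}\end{cases}\qquad a_0:=n-2-b_0.
$$

Then $a_0=e(n)$. In the first case, $t\ge4$ and $(t-1)^2\le a_0\le(t-1)^2+1$. In the second case, $(t-1)^2+1\le a_0\le t^2$, and $a_0\ge8$ if $t=3$. In both cases,

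$$
\psi(b_0-1)\le a_0\le\psi(b_0),\qquad b_0\le a_0-2.\tag{12}
$$

The last inequality yields $u=\lfloor(a_0+b_0+1)/2\rfloor<a_0$, which is the final assertion of the theorem.

For $a\le a_0$, Proposition 5.3 gives $\lesssim m^{a_0}$ cones. For $a>a_0$ we have $b\le b_0-1$. As $\psi$ is nondecreasing, (12) shows that $\max\{b+1,\psi(b)\}\le a_0$, and Proposition 5.5 gives the same bound. This proves (i).

For (ii), apply Theorem 4.3 with $(a_0,b_0)$ and the largest $r$ for which at most $m$ inequalities are used. Then $2^r\gtrsim m$ if $a_0<\psi(b_0)$, and $2^r\gtrsim m/\log m$ otherwise. The equality $a_0=\psi(b_0)$ holds exactly for $n=(t+1)^2+1$ and for $n=t^2+3$. ■

The following table shows some values.

| $n$ | 15 | 16 | 17 | 18 | 19 | 20 | 26 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $\lfloor(n-1)/2\rfloor$ | 7 | 7 | 8 | 8 | 9 | 9 | 12 | 24 | 49 |
| $e(n)$ | 7 | 8 | 9 | 9 | 10 | 10 | 16 | 36 | 80 |

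We do not know whether a logarithmic loss really occurs in the dimensions $17,19,26,28,\dots$

## 7 An Application

As in [6, Section 7], consider a constraint mapping

$$
\Gamma(p):=\{y\mid f(p,y)\in P\},
$$

where $P\subseteq\mathbb R^n$ is a finite union of convex polyhedra given by at most $m$ inequalities in total, and $f$ is continuously differentiable.

**Corollary 7.1** *Let $n\ge3$ be fixed, let $\bar y\in\Gamma(\bar p)$, and let $\nabla f(\bar p,\bar y)$ be surjective. Then $N_{\operatorname{gph}\Gamma}(\bar p,\bar y)$ is a union of $\lesssim m^{e(n)}$ convex polyhedral cones. For every such $f$, the lower bounds of Theorem 6.1(ii) hold for the number of convex pieces of this cone, for a suitable $P$.*

**Proof.** By [9, Exercise 6.7],

$$
N_{\operatorname{gph}\Gamma}(\bar p,\bar y)=\nabla f(\bar p,\bar y)^TN_P(f(\bar p,\bar y)).
$$

The linear map on the right is injective, so it preserves the least number of convex pieces. For the upper bound, apply Theorem 6.1(i) to the tangent cones of the active polyhedra. For the lower bound, take $P:=f(\bar p,\bar y)+\Lambda$ with $\kappa(\Lambda)=\kappa_n(m)$. ■

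Projections of convex sets are convex. Hence auxiliary variables cannot shorten an exact description of the coderivative of $\Gamma$ as a disjunction of convex systems. This is a statement about descriptions of the whole cone. It does not bound the time needed to test a single vector or to decide the Aubin property.
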